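# Entropic Affinities: The Perplexity Cost of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic affinities tune the width of a Gaussian kernel so that each query point has perplexity $K$. Vladymyrov & Carreira-Perpiñán (2013) studied them as a differentiable function of the query in $\mathbb R^D$. We ask how smooth this function can be. For generic data, it is defined everywhere exactly when $K>D+1$. We then define roughness as the Hellinger Lipschitz constant times the root-mean-square neighbor distance, both maximized over a ball of queries, and assume that this distance is at most $1/30$ of the radius. The best roughness of any weighting rule has order $\sqrt D$, and $O(D\log D)$ neighbors attain it. Gaussian entropic affinities have roughness at least $D/(8\sqrt{\log K})$ on every such dataset. For $K$ above a constant times $D\log D$, this is tight up to a factor $O(\sqrt{\log D})$. They therefore need perplexity exponential in $D$ to reach the optimal order, and any other Lipschitz choice of Gaussian widths needs $e^{\Omega(D/\log D)}$. With the kernel $\exp(-\beta d^D)$, entropic affinities reach the optimal order on uniform random data at perplexity $O(D\log D)$.

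---

Methods that average over neighbors ask three things of their weights. The weights should fall on nearby points, involve few of them, and change gradually as the query moves. The entropic affinities of Hinton & Roweis (2003) appear to offer all three. Given data $x_1,\dots,x_N\in\mathbb R^D$ and a query $x$, write $d_n=\|x-x_n\|$ and

$$p_n(x)=\frac{e^{-d_n^2/T}}{Z(x,T)},\qquad Z(x,T)=\sum_{n=1}^N e^{-d_n^2/T}. \tag{1}$$

The bandwidth $T=1/\beta=2\sigma^2$ is chosen at each $x$ so that the entropy $H(p)$ equals $\log K$. Vladymyrov & Carreira-Perpiñán (2013) obtained differentiability in $x$ from the implicit function theorem. They contrasted it with rules based on the $k$th neighbor and used it to motivate their initialization scheme. Their argument gives no rate of variation.

Later work has shown that entropic affinities minimize the mean squared distance under an entropy constraint (Van Assel et al., 2023), and has found large-sample limits of the bandwidth in fixed dimension (Murray & Pickarski, 2024). The closest result on smoothness is by Epasto et al. (2020). For arbitrary score vectors and a given approximation error, they separate the Lipschitz constants of the exponential softmax and a piecewise linear alternative by a factor $\log N$. They impose no entropy budget or spatial structure. Trade-offs between dimension and multiplicity are known for partitions of space (Vander Woude et al., 2023) and partitions of unity (Licht, 2023), but these do not distinguish between kernels. We know of no earlier lower bound relating the smoothness of Gaussian affinities to their perplexity and dimension.

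Let $D\ge2$ and let the queries range over the closed unit ball $B$. A *rule* assigns to each $x\in B$ a distribution $p(x)$ on the data. Its *reach* and its *Lipschitz constant* are

$$R=\sup_{x\in B}\Big(\sum_n p_nd_n^2\Big)^{1/2},\qquad L=\sup_{x\ne y}\frac{2\|\sqrt{p(x)}-\sqrt{p(y)}\|}{\|x-y\|}.$$

We call the dimensionless product $LR$ its *roughness*. For a smooth positive rule, $L^2$ is the supremum of the Fisher information $I=\sum_n(p_n')^2/p_n$, where a prime denotes differentiation along a unit-speed line. By Cauchy–Schwarz, for any labels $y_n$ and any number $a$,

$$\Big|\Big(\sum_n p_ny_n\Big)'\Big|\le L\Big(\sum_n p_n(y_n-a)^2\Big)^{1/2}. \tag{2}$$

Thus $L$ measures how fast a prediction can change relative to the local spread of the labels.

The table gives the perplexity required for roughness $O(\sqrt D)$ when $R\le1/30$. The necessary bounds hold on every dataset.

| Rule | Necessary | Sufficient |
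|---|---|---|
| Arbitrary | $(D+1)^{1-R^2}$ | $O(D\log D)$, on any dense enough data |
| Entropic, kernel $e^{-\beta d^D}$ | $(D+1)^{1-R^2}$ | $O(D\log D)$, on random data |
| Entropic, Gaussian | $e^{\Omega(D)}$ | $e^{O(D)}$, on constructed data |
| Gaussian, any Lipschitz bandwidth | $e^{\Omega(D/\log D)}$ | $e^{O(D)}$, on constructed data |

Section 1 gives the limits that apply to all rules, section 2 the lower bounds for the Gaussian kernel, and section 3 the constructions. The longer proofs are in the supplementary material at the end. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $d_*(x)=\min_n d_n(x)$.

## 1. Some limits on continuity and smoothness

Let $1<K<N$, and suppose that $\mu(x)$ data points tie for nearest to $x$. Unless all points tie, the entropy of (1) decreases strictly from $\log N$ to $\log\mu(x)$ as $\beta$ goes from $0$ to $\infty$. Hence a bandwidth exists exactly when $\mu(x)<K$. On this open set it is analytic, by the implicit function theorem. The global statement of Vladymyrov & Carreira-Perpiñán (2013) therefore needs a condition, and perturbing the data does not remove it.

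**Proposition 1.1.** *Let $1<K<N$. Suppose the data points are distinct, span $\mathbb R^D$ affinely, and no $D+2$ of them lie on a sphere. The entropic affinities are defined on all of $\mathbb R^D$ if and only if $K>D+1$. If $K<D+1$, they have no continuous extension to $\mathbb R^D$.*

*Proof.* A Voronoi cell contains no line, so it has a vertex $x_0$. Thus $\max_x\mu(x)=\mu(x_0)=D+1$, which gives the first claim. If $x_n$ is nearest to $x_0$, then it is uniquely nearest along the open segment from $x_0$ to $x_n$, so $p_n$ is the largest weight there. A continuous extension would have $D+1$ equal largest weights at $x_0$. Its entropy there would be at least $\log(D+1)$, whereas by continuity it is $\log K$. ∎

The obstruction is topological and affects every rule.

**Proposition 1.2.** *A continuous rule with $R<1$ has perplexity at least $(D+1)^{1-R^2}$ somewhere in $B$.*

The proof, in supplement A, adapts the usual proof of Lebesgue's covering theorem. There is also a floor on the roughness, of Cramér–Rao type.

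**Proposition 1.3.** *Every rule satisfies $LR\ge(1-R)\sqrt D$.*

*Proof.* Assume $L<\infty$. The mean $f(x)=\sum_np_n(x)x_n$ is Lipschitz, and $\|f(x)-x\|\le R$. By the divergence theorem, for $0<s\le1$,

$$\text{the average of }\operatorname{div}f\text{ over }\|x\|\le s\text{ is at least }D(1-R/s). \tag{3}$$

Applying (2) to each coordinate and summing gives $\operatorname{div}f\le LR\sqrt D$ almost everywhere. Take $s=1$. ∎

## 2. Roughness of Gaussian affinities

For $1\le K\le N$ and $x\in\mathbb R^D$, define

$$m_K(x)=\min\Big\{\sum_n q_nd_n^2:\ q\text{ a distribution with }H(q)\ge\log K\Big\}.$$

Then $m_1=d_*^2$, and $\sqrt{m_K}$ is 1-Lipschitz by Minkowski's inequality. It is an entropic analogue of the distance to a measure of Chazal et al. (2011).

The distribution (1) maximizes $H(q)-\sum_nq_nd_n^2/T$, with maximum $\log Z$. So the entropic affinities attain $m_K$, as in Van Assel et al. (2023), and

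$$\log Z(x,T)\ge\log K-m_K(x)/T\qquad\text{for all }x,T. \tag{4}$$

Every distribution of the form (1) also satisfies $H(p)\ge\log Z$ and

$$d_n^2-d_*^2\le T\log(1/p_n),\qquad \sum_np_nd_n^2-d_*^2\le TH(p). \tag{5}$$

Our starting point is that data filling a $D$-dimensional region force the bandwidth to be $D$ times smaller than the squared neighbor distance, up to a constant.

**Lemma 2.1.** *Let $r>0$ and $\tau=10r^2/D$. Suppose that*

$$\sqrt{m_K(x)}\le r+\|x-x_0\|/10\qquad\text{whenever }\|x-x_0\|\le20r. \tag{6}$$

*If $\|y-x_0\|\le r/2$, then any distribution (1) at $y$ with entropy at most $\log K+D/25$ has $T<\tau$.*

*Moreover, if $\sqrt{m_K}\le1/30$ on $B$, then (6) holds for some $x_0$ and $r=\sqrt{m_K(x_0)}>0$, with the ball in (6) contained in $B$.*

*Proof.* Let $\xi$ be a centered Gaussian vector with independent coordinates of variance $(1-1/e)\tau/2$. Gaussian convolution, (4) and Jensen's inequality give

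$$Z(y,\tau)=e^{D/2}\,\mathbb E Z(y+\xi,\tau/e)\ge K\exp\Big(\frac D2-\frac e\tau\,\mathbb E\,m_K(y+\xi)\Big).$$

Put $z=y+\xi-x_0$. Then $\mathbb E\|z\|^2\le4r^2$ and $\mathbb E\|z\|^4\le3(\mathbb E\|z\|^2)^2\le49r^4$. By (6) and the Lipschitz property,

$$\sqrt{m_K(x_0+z)}\le r+\frac{\|z\|}{10}+(\|z\|-20r)_+\le r+\frac{\|z\|}{10}+\frac{\|z\|^2}{80r}.$$

Hence $\mathbb E\,m_K(y+\xi)\le(1+\frac15+\frac7{80})^2r^2<1.66r^2$, so $Z(y,\tau)>Ke^{D/25}$. The first claim follows because $H\ge\log Z$ and $Z$ is nondecreasing in $T$.

For the second claim we use Ekeland's (1974) device. Let $x_0$ maximize $\sqrt{m_K(x)}-\|x\|/10$ over $B$. The maximum is positive, since $d_*(x)>\|x\|/10$ for small $x\neq0$. Thus $\|x_0\|<10r$ and $\|x_0\|+20r\le1$. Maximality gives (6). ∎

### 2.1. Entropic bandwidths

Suppose $p_n\propto e^{-\beta\phi_n}$ for differentiable costs $\phi_n(x)$, where $\beta(x)$ keeps the entropy constant. Then $\sum_np_n'=0$ and $\sum_np_n'\log p_n=0$, so $\sum_np_n'\phi_n=0$. The derivative of $\beta$ therefore drops out of the Fisher information:

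$$I=\sum_np_n'(\log p_n)'=-\beta\sum_np_n'\phi_n',\qquad I\le\beta^2\operatorname{Var}_p(\phi_n'). \tag{7}$$

The inequality follows from the identity by Cauchy–Schwarz. For $\phi_n=d_n^2$ we obtain $m_K'=\sum_np_n\phi_n'$, and then

$$m_K''=2-TI. \tag{8}$$

So for a smooth rule with small $T$, the function $m_K$ cannot bend down quickly. Yet by (5) it must stay close to $d_*^2$, which falls steeply as we approach a data point.

**Theorem 2.2.** *On any dataset, if the Gaussian entropic affinities of perplexity $K$ are defined throughout $B$ and have reach $R\le1/30$, then*

$$LR\ge\frac{D}{8\sqrt{\log K}}.$$

*Proof.* If $\log K>9D/200$, this follows from Proposition 1.3. Otherwise take $x_0,r,\tau$ from Lemma 2.1, so that $r\le R$, and put

$$s=\frac{10\,\tau\log K}{9r}=\frac{100\,r\log K}{9D}\le\frac r2.$$

Write a data point nearest to $x_0$ as $x_0+au$, with $\|u\|=1$ and $0\le a\le r$. At $y=x_0+su$ we have $d_*(y)\le|a-s|\le r-s$.

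By (6), $\|\nabla m_K(x_0)\|\le r/5$. Since $T<\tau$ between $x_0$ and $y$, equation (8) gives

$$m_K(y)\ge r^2-rs/5+s^2-\tau L^2s^2/2.$$

Combining this with (5),

$$\tau\log K\ge m_K(y)-d_*^2(y)\ge\tfrac95rs-\tfrac12\tau L^2s^2=2\tau\log K-\tfrac12\tau L^2s^2.$$

Thus $L^2\ge2\log K/s^2=0.0162\,D^2/(r^2\log K)$, and $0.0162>1/64$. ∎

In particular, roughness $\lambda\sqrt D$ requires $K\ge e^{D/(64\lambda^2)}$.

### 2.2. Arbitrary bandwidths

One might hope to do better by choosing $T(x)$ in another way, for instance as a constant, from the $k$th neighbor, or by learning it. Identity (8) is then lost, but most of the conclusion survives.

**Theorem 2.3.** *Consider a rule of the form (1) with any bandwidth function $T:B\to(0,\infty)$, perplexity at most $K$ everywhere, and reach $R\le1/30$.*

*(a) If $T$ is Lipschitz and $LR\le\lambda\sqrt D$ with $\lambda\ge1$, then*
$$\log K\ge\frac{cD}{\lambda^6\log D}.$$

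*(b) If $0<\varepsilon<1$ and $\log K\le\varepsilon D/46$, there are $y_+,y_-\in B$ with*
$$\|y_+-y_-\|\le\frac{46R\log K}{\varepsilon D},\qquad\sum_n\min\{p_n(y_+),p_n(y_-)\}\le\varepsilon.$$

The proof is in supplement B. Part (a) does not depend on the Lipschitz constant of $T$. Its idea is that a scalar bandwidth can compensate for motion in only one direction at each point. A volume comparison in about $\log D$ dimensions shows that one direction is not enough.

Part (b) shows that the effect is visible at finite distances. At perplexity $e^{o(D)}$, some two queries at distance $o(R)$ receive nearly disjoint neighbors.

## 3. Constructions

The proofs for this section are in supplement C. First, the order in Proposition 1.3 can be attained on every dataset with nearly linearly many neighbors.

**Theorem 3.1.** *For any dataset, let $\rho=\max_Bd_*$. There is a rule with at most $CD\log D$ nonzero weights at each query, $R\le4\rho$ and $L\le C\sqrt D/\rho$.*

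Every rule has $R\ge\rho$, so the reach is also optimal up to a constant. The rule applies a biweight kernel to auxiliary random points and passes each weight to the nearest data point.

Second, on random data the optimal order is attained by entropic affinities themselves, once the kernel is changed.

**Theorem 3.2.** *There are absolute constants $c,C,C_2$ with the following property. Let $0<r\le c$ and $K\ge CD\log(D/r)$. Draw the data from a homogeneous Poisson process on the ball of radius 2, with an average of $K/C_2$ points per ball of radius $r$. With probability at least $1-e^{-cK}$, the weights $p_n\propto\exp(-\beta(x)d_n^D)$ of perplexity exactly $K$ are defined throughout $B$, and $R\le Cr$, $L\le C\sqrt D/r$.*

The entropy equation keeps its form, with $d_n^D$ in place of $d_n^2$. The brackets and root-finding framework of Vladymyrov & Carreira-Perpiñán (2013) therefore apply to it.

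Third, Theorem 2.2 is nearly tight.

**Theorem 3.3.** *For every $K\ge CD\log D$, there are datasets on which the Gaussian entropic affinities are defined throughout $B$, have arbitrarily small reach, and satisfy*

$$LR\le C\left(\sqrt D+D\sqrt{\frac{\log(2+D/\log K)}{\log K}}\right).$$

Consider the least roughness of Gaussian entropic affinities over all datasets with $R\le1/30$. Together with Theorem 2.2, this shows that it is $D^{1-\alpha/2+o(1)}$ when $\log K=D^\alpha$ with fixed $0<\alpha\le1$. It is $O(\sqrt D)$ exactly when $\log K=\Omega(D)$.

## 4. Discussion

Several ingredients of the constructions have precedents. The scale $\sqrt D$ is familiar from random partitions (Charikar et al., 1998), and the multiplicity $D\log D$ from random coverings (Erdős & Rogers, 1962). Products of blocks give a similar interpolation for partitions (Vander Woude et al., 2023). Schubert & Gertz (2017) proposed adapting the exponent of the distances in t-SNE to the intrinsic dimension. Theorems 2.2 and 3.2 give a criterion by which such a change saves exponentially in perplexity.

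The assumption $R\le1/30$ means that the data fill the ball, which requires $N\ge30^D$. The results apply unchanged to data and queries in a $D$-dimensional affine subspace of a larger space, but we have not treated curved manifolds. They concern the worst query, so they do not contradict the average iteration counts that Vladymyrov & Carreira-Perpiñán (2013) measured at data points. The separation is asymptotic in $D$, and we report no experiments.

Some gaps remain. Theorems 2.2 and 3.3 differ by a factor $\sqrt{\log(2+D/\log K)}$. We do not know whether the factor $\log D$ is needed in Theorem 2.3(a) or in Theorem 3.1.

## 5. Conclusion

For local rules on a $D$-dimensional ball, continuity requires perplexity roughly $D$, and optimal smoothness is available at perplexity $O(D\log D)$. Gaussian entropic affinities need exponential perplexity for the same smoothness, however the data are placed. Changing the bandwidth function saves at most a logarithm in the exponent, while changing the kernel removes the exponential cost on random data.

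## Supplementary material

### A. Proof of Proposition 1.2

Fix $R<s<1$ and put $w_n=p_n(1-d_n^2/s^2)_+$. Then $W=\sum_nw_n\ge1-R^2/s^2>0$.

Suppose that at every $x\in B$ at most $D$ indices attain $\max_jw_j$. By compactness there is $0<\delta<\min_B\max_jw_j$ such that, at every $x$, at most $D$ of the numbers $(w_n-\max_jw_j+\delta)_+$ are positive. Normalize these numbers to sum to one, and let $g(x)$ be the corresponding average of the data points.

Only indices with $w_n>0$ contribute, so $\|g(x)-x\|\le s$. For $\|z\|\le1-s$, the continuous map $x\mapsto z+x-g(x)$ sends $B$ into $B$. Brouwer's theorem gives $z\in g(B)$. But $g(B)$ lies in finitely many hyperplanes, a contradiction.

Hence at some $x$ the distribution $q=w/W$ has $D+1$ equal largest entries. Since $p\ge Wq$ entrywise, concavity of the entropy gives $H(p)\ge WH(q)\ge(1-R^2/s^2)\log(D+1)$. Let $s\to1$, and use the fact that $H(p)$ attains its maximum on $B$. ∎

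### B. Proof of Theorem 2.3

Write $A=\log K$.

**Part (b).** Apply Lemma 2.1 to $m_1=d_*^2$, obtaining $x_0$ and $r=d_*(x_0)\le R$. Let $u$ be the unit vector from $x_0$ toward a nearest data point. Put $s=23rA/(\varepsilon D)\le r/2$ and $y_\pm=x_0\pm su$. Since $A\le D/25$, we have $T(y_\pm)<\tau=10r^2/D$.

Now $d_*(y_+)\le r-s$ and $d_*(y_-)\le r+s/10$, whereas $d_n^2(y_+)+d_n^2(y_-)\ge2r^2+2s^2$ for every $n$. So each $n$ has $d_n^2-d_*^2\ge0.9rs$ at one of the two queries. At that query, (5) gives $\log(1/p_n)\ge0.9rs/\tau\ge2A/\varepsilon$. By Markov's inequality, the indices with this property at a given query carry mass at most $\varepsilon/2$ there. This proves (b).

**Part (a).** We use $L$ only as an upper bound, so set $L=\lambda\sqrt D/R$. Let $k=\lceil\log D\rceil\le2\log D$ and $c_0=10^{-7}$. Suppose for a contradiction that $Ak<c_0D/\lambda^6$. Proposition 1.2 gives $A\ge k/3$, so

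$$Ak<c_0D/\lambda^6,\qquad k^2<3c_0D/\lambda^6. \tag{9}$$

Apply the first part of Lemma 2.1 to $m_1$, with $r=R$ and any center of norm at most $1/3$. It shows that $T<\tau:=10R^2/D$ on $\|x\|\le1/3$. We work in this smaller ball, with $f=\sum_np_nx_n$.

*Step 1: only one direction is fast.* Restrict the rule to any affine subspace, and consider a point where the restriction of $T$ is differentiable. If $v$ is a unit direction in the subspace with $\partial_vT=0$, then $\partial_v\log p_n=2\langle x_n-f,v\rangle/T$. Hence

$$\sum_np_n\langle x_n-f,v\rangle^2\le L^2\tau^2/4=25\lambda^2R^2/D. \tag{10}$$

By (2), the gradient of $\langle f,v\rangle$ within the subspace has norm at most $5\lambda^2$. For an arbitrary unit vector $v$, its norm is at most $LR=\lambda\sqrt D$.

*Step 2: nearly orthogonal neighbors.* By (3), there is a point $x_0$ with $\|x_0\|\le1/4$ where $T$ is differentiable and $\operatorname{div}f\ge13D/15$. In this step everything is evaluated at $x_0$.

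Let $P$ be the orthogonal projection onto a hyperplane perpendicular to $\nabla T$, and put $z_n=P(x_n-f)$. Applying (2) in a basis adapted to $P$ gives

$$13D/15\le\lambda\sqrt D+L\sqrt D\,\Big(\sum_np_n\|z_n\|^2\Big)^{1/2}.$$

By (9), $\lambda\sqrt D\le D/3$. Therefore $\sum_np_n\|z_n\|^2\ge\gamma^2$, where $\gamma=R/(2\lambda)$.

Let $\Delta_n=d_n^2-d_*^2$, $b=64\lambda^2\tau A$ and $G=\{n:\Delta_n\le b\}$. By (5), $\sum_np_n\Delta_n\le\tau A$. Also $\|z_n\|^2\le4R^2+2\Delta_n$. Markov's inequality and (9) give

$$\sum_{n\notin G}p_n\|z_n\|^2\le\frac{4R^2}{64\lambda^2}+2\tau A\le\frac{\gamma^2}2.$$

We choose $n_1,\dots,n_k\in G$ in turn, writing $v_i=z_{n_i}$ and $u_i=v_i/\|v_i\|$. At stage $i$, (10) and (9) give

$$\sum_{n\in G}p_n\Big(\|z_n\|^2-8k\sum_{j<i}\langle z_n,u_j\rangle^2\Big)\ge\frac{\gamma^2}2-\frac{200k^2\lambda^2R^2}D\ge\frac{\gamma^2}4.$$

Choose $n_i$ for which the parenthesis is at least $\gamma^2/4$. Then $\|v_i\|\ge\gamma/2$ and $\sum_{j<i}\langle u_i,u_j\rangle^2\le1/(8k)$. The Gram matrix of the $u_i$ is thus within $1/2$ of the identity in Frobenius norm. For $V=(v_1,\dots,v_k)$, all eigenvalues of $V^\top V$ are therefore at least $\gamma^2/8$.

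*Step 3: the mean covers a large set.* Let $F$ be the span of the $v_i$. For $t\in F$ with $\|t\|\le1/12$, put $y=x_0+t$, and let $g(t)$ be the orthogonal projection of $f(y)-f(x_0)$ onto $F$.

For $a\in[0,1/k]^k$, define the distribution $q=(1-\sum_ia_i)\,p(x_0)+\sum_ia_i\delta_{n_i}$. By (5) at $y$, and because $\sum_nq_n\Delta_n\le b$,

$$\sum_n(p_n(y)-q_n)\,d_n^2(y)\le\tau A\le b,\qquad\sum_n(q_n-p_n(y))\,d_n^2(x_0)\le b.$$

The two left sides add up to $2\langle\sum_nq_nx_n-f(y),t\rangle$. Since $Pt=t$, we get

$$\langle g(t),t\rangle\ge\langle a,V^\top t\rangle-b\qquad\text{for all }a\in[0,1/k]^k. \tag{11}$$

Let $\Omega=\{t\in F:\|V^\top t\|_1\le4kb\}$. On $\Omega$ we have $\|t\|\le4\sqrt8\,kb/\gamma\le1/12$, by (9).

Fix $a$ in the open cube $Q=(\frac1{4k},\frac3{4k})^k$. For some $\delta>1/(4k)$ we may apply (11) to $a+\delta\operatorname{sign}(V^\top t)$. This gives $\langle g(t)-Va,t\rangle>0$ on the boundary of $\Omega$. By Brouwer's theorem, a continuous vector field with this property has a zero in $\Omega$. Hence $g(\Omega)\supseteq VQ$.

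*Step 4: comparing volumes.* This step follows the pattern of Alexandrov's maximum principle. Put $J=\det(V^\top V)^{1/2}\ge(\gamma^2/8)^{k/2}$. Then

$$\operatorname{vol}(VQ)=\frac{J}{(2k)^k},\qquad\operatorname{vol}\Omega=\frac{(8kb)^k}{k!\,J}\le\frac{(8eb)^k}J.$$

By Step 1 on $x_0+F$ and Hadamard's inequality, the Jacobian determinant of $g$ has absolute value at most $\lambda\sqrt D\,(5\lambda^2)^{k-1}$ almost everywhere. This is at most $(10\lambda^2)^k$, because $\sqrt D\le2^k$.

The area formula for Lipschitz maps now gives $\gamma^2/8\le160e\,k\lambda^2b$. Substituting $\gamma$ and $b$,

$$Ak\ge\frac{D}{32\cdot160\cdot640\,e\,\lambda^6}>\frac{c_0D}{\lambda^6},$$

which contradicts (9). ∎

### C. Proofs for section 3

For a locally finite set $Y\subset\mathbb R^d$ with $d\ge2$, let $n(x,s)$ count its points within distance $s$ of $x$. Call $Y$ *$\kappa$-regular* if, for all $x$, all $s\ge1$ and all unit vectors $u$,

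$$\frac\kappa8s^{d/2}\le n(x,s)\le C_1\kappa s^{2d},\qquad\sum_{y\in Y,\ \|y-x\|\le s}\langle y-x,u\rangle^2\le\frac{C_1\kappa s^{4d}}d. \tag{12}$$

Here $C_1$ is a large absolute constant.

**Lemma C.1.** *Let $S\ge6$ and $\kappa\ge Cd\log(Sd)$. Take a Poisson process on the torus $\mathbb R^d/S\mathbb Z^d$ with an average of $\kappa$ points per unit ball. Its periodic extension is $\kappa$-regular with probability at least $1-e^{-\kappa/64}$.*

*Proof.* We use three finite nets:

- at most $(2Sd^{3/2})^d$ centers, with covering radius $1/(2d)$;
- the radii in $[1-1/d,\,2+1/d]$ that are multiples of $1/(2d)$;
- a $1/4$-net of at most $9^d$ unit vectors.

A net ball of radius $s'$ embeds in the torus and has expected count $\mu=\kappa s'^d\ge\kappa/4$. Its count is below $\mu/2$ with probability at most $e^{-\mu/8}$.

For a displacement $z$ from its center, put $\varphi(z)=(1+d\langle z,u\rangle^2/s'^2)/4$. When $z$ is uniform in the ball, the even moments of $\sqrt d\langle z,u\rangle/s'$ are at most those of a standard normal variable. Thus $\mathbb Ee^\varphi\le e^{1/4}\sqrt2<2$. The Poisson exponential formula gives $\mathbb E\exp(\sum\varphi)\le e^\mu$, where the sum is over the points in the ball. So $\sum\varphi>2\mu$ has probability at most $e^{-\mu}$.

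By a union bound, none of these events occurs, with the stated probability. Every net ball then has count between $\mu/2$ and $8\mu$. It also has $\sum\langle z,u\rangle^2\le16\mu s'^2/d$ for all unit $u$, since passing from a $1/4$-net to the sphere loses a factor of at most 2.

Any ball of radius $s\in[1,2]$ lies between two concentric net balls whose center is within $1/(2d)$ of its own and whose radii are within $1/d$ of $s$. It follows that $\kappa s^d/8\le n(x,s)\le8e\kappa s^d$, and that the sum in (12) is at most $C\kappa s^d/d$.

For $s\ge2$, integrate $n(\cdot,1)$ over the balls of radii $s-1$ and $s+1$ about $x$. This gives $\kappa(s-1)^d/8\le n(x,s)\le8e\kappa(s+1)^d$. Together with $n(x,s)\ge n(x,2)$, it yields the first part of (12). The second part follows because the sum is at most $s^2n(x,s)$, and $s^2\le s^d$ and $d\le s^d$. ∎

**Proof of Theorem 3.1.** Take a $\kappa$-regular set $Y\subset\mathbb R^D$ with $\kappa=CD\log D$, using $S=6$. For $y\in Y$ put

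$$w_y(x)=\big((1+1/D)^2-\|x-y\|^2\big)_+,\qquad q_y=w_y^2/\|w\|^2.$$

By (12), at most $C\kappa$ weights are nonzero and $\|w\|^2\ge(2/D)^2\kappa/8$. Also $\|w'\|^2\le C\kappa/D$ almost everywhere on any line. Hence $\|(\sqrt q)'\|\le\|w'\|/\|w\|\le C\sqrt D$.

Rescale space by $\rho$, and give the weight of each $y$ to a fixed data point nearest to $y$. Merging weights does not increase Hellinger distances or the number of nonzero weights. If $x\in B$ and $q_y(x)>0$, the chosen data point is within $2\|x-y\|+\rho\le4\rho$ of $x$. ∎

In the remaining two proofs we truncate a regular set to a finite one, keeping every point within distance $s_0$ of the queries, for a large absolute constant $s_0$. The upper bounds in (12) persist, and the lower bound persists for $s\le s_0$. For nonnegative costs $\phi_n$, write $Z_\beta=\sum_ne^{-\beta\phi_n}$. Jensen's inequality gives

$$\frac\beta2\sum_np_n\phi_n\le\log\frac{Z_{\beta/2}}{Z_\beta},\qquad Z_\beta\le e^{H(p)}\le\frac{Z_{\beta/2}^2}{Z_\beta}=\Big(\sum_n\sqrt{p_n}\Big)^2. \tag{13}$$

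**Proof of Theorem 3.2.** Rescale by $1/r$, and apply Lemma C.1 with $S=5/r$ and $\kappa=K/C_2$. The ball of radius $2/r$ embeds in the torus, so the points inside it have the required law. For $r\le1/s_0$, they include all points within $s_0$ of any query.

Put $\phi_n=d_n^D$. By (12), at most $C_1\kappa t^2$ costs are at most $t$, for $t\ge1$. At least $\kappa\sqrt t/8$ costs are at most $t$, for $1\le t\le s_0$. Therefore

$$Z_\beta\le C_1\kappa(1+2/\beta^2)\quad(\beta>0),\qquad Z_\beta\ge\frac{\kappa}{8e\sqrt\beta}\quad(1/s_0\le\beta\le1).$$

By (13), the perplexity at $\beta=1$ is below $C_2\kappa=K$, for an absolute constant $C_2$ independent of $s_0$. For large $s_0$, the perplexity at $\beta=1/s_0$ exceeds $K$. So the root lies in $(1/s_0,1)$, and it is continuously differentiable in $x$. By (13) again, $\sum_np_nd_n^2\le1+\sum_np_n\phi_n\le C$.

In a unit direction $u$ we have $(\phi_n')^2\le D^2(1+\phi_n)^2\langle x_n-x,u\rangle^2$. Group the points according to $j-1\le\phi_n<j$. Then (7) and (12) give

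$$I\le\frac{8eD^2}\kappa\sum_{j\ge1}e^{-(j-1)/s_0}(1+j)^2\,\frac{C_1\kappa j^4}D\le CD.$$

Rescaling completes the proof. ∎

**Proof of Theorem 3.3.** First consider Gaussian weights on a single truncated $\kappa$-regular set, in dimension $d'\in[d,2d]$ with $d\ge2$. Let $\nu=n(x,1)$. Integrating (12) gives

$$\sum_{d_n>1}d_n^{-3d'}\le3C_1\kappa. \tag{14}$$

At $\beta=6d$ we have $Z_\beta\ge\nu e^{-\beta}$. Every point with $d_n>1$ therefore has

$$\sqrt{p_n}\le\nu^{-1/2}e^{-\beta(d_n^2-1)/2}\le\nu^{-1/2}d_n^{-3d'}.$$

The other points contribute at most $\sqrt\nu$ to $\sum_n\sqrt{p_n}$. By (13) and (14), the perplexity is below $C_3\kappa$ for an absolute constant $C_3$.

At $\beta=d/s_0^2$, the perplexity is at least $Z_\beta\ge\kappa s_0^{d/2}e^{-d}/8$. This exceeds $C_3\kappa$ for large $s_0$.

For $\beta$ between these two values, $Z_\beta\ge\kappa e^{-6d}/8$, and (14) gives

$$Z_{\beta/2}\le\nu+3C_1\kappa\sup_{s\ge1}s^{6d}e^{-ds^2/(2s_0^2)}\le\kappa C^d.$$

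Thus $\sum_np_nd_n^2\le C$, by (13).

Now split the $D$ coordinates into $\ell\le D/2$ blocks, each of dimension $d=\lfloor D/\ell\rfloor$ or $d+1$. Put $\kappa=K^{1/\ell}/C_3$. Lemma C.1 supplies a $\kappa$-regular set in each block, provided that

$$K^{1/\ell}\ge C_4(D/\ell)\log(D/\ell) \tag{15}$$

for a suitable absolute constant $C_4\ge e^2$. Take a query ball of any radius, truncate each set as above, and use their Cartesian product as the data.

The Gaussian weights factorize and their entropies add. The root therefore lies in $(d/s_0^2,6d)$ at every query. The covariance of the data under $p$ is block diagonal, with operator norm at most $C$, so (7) gives $L\le Cd$. Also $R^2\le C\ell$. Hence $LR\le CD/\sqrt\ell$. Rescaling a large query ball to $B$ preserves $LR$ and makes $R$ as small as desired.

It remains to choose $\ell$. Let $A=\min(\log K,D)$, $\ell_0=cA/\log(2+D/A)$ and $\ell=\max(1,\lfloor\ell_0\rfloor)$. If $\ell=1$, then (15) is the hypothesis on $K$. Otherwise, since $\ell\log(C_4D^2/\ell^2)$ increases for $\ell\le D$,

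$$\ell\log(C_4D^2/\ell^2)\le\ell_0\log(C_4D^2/\ell_0^2)\le cA\big(4+\log(C_4/c^2)\big)\le A$$

for small $c$. This implies (15). Finally, $\ell\ge\ell_0/2$ gives the stated bound. ∎
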